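\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Question}{Question}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}

\begin{document}
\title{Universality of Strictly Monotone\\ Tensor Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine which maps arise as solution maps of tensor variational inequalities with the property of global uniqueness and solvability (GUS-property). We prove that every continuous semialgebraic map on a compact set is a linear image of the solution of a tensor complementarity problem whose tensor is fixed, symmetric and strictly positive definite on the nonnegative orthant. The argument of the map enters only the constant vector, and does so affinely. This gives a converse to a theorem of Wang, Huang and Qi: on bounded sets of data, every polynomial variational inequality with the GUS-property over a closed convex semialgebraic set, monotone or not, lifts to the minimization of a strictly convex form plus a linear term over an orthant. We also show that no fixed order suffices, because at order $m$ the denominators of the Puiseux exponents of a solution path have no prime factor larger than $m-1$. Finally, already at order six, the H\"older exponent of the solution map can be exponentially small in the dimension, and locating the solution within a constant distance is PosSLP-hard.
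\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor variational inequality, global uniqueness and solvability, strictly positive definite tensor, solution map, semialgebraic function, inverse parametric programming. \vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 90C33, 90C31, 90C25, 14P10.
\end{abstract}

\newpage

\section{Introduction}

A variational inequality (VI) has the property of global uniqueness and solvability (GUS-property) if it has exactly one solution whatever vector $q$ is added to its defining function. Such a problem defines a solution map. For the linear complementarity problem, the GUS-property characterizes P-matrices \cite{STW}, and the solution map is continuous and piecewise affine \cite{FP}. In the opposite direction, Hempel, Goulart and Lygeros \cite{HGL} showed that every continuous piecewise affine function is a linear image of the solution of a parametric linear program.

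Much less is known for polynomial data. The GUS-property of tensor and polynomial complementarity problems was studied in \cite{BHW,G}. Wang, Huang and Qi \cite{WHQ} introduced the tensor variational inequality (TVI). They observed that strong monotonicity is not available for tensors of order larger than two on convex sets containing the origin, and they proved the GUS-property for tensors that are strictly positive definite on such a set. They asked for effective algorithms, and for the properties of solutions of polynomial VIs. Since then, Hieu \cite{H} has proved continuity and upper H\"older stability of solution maps, with an unspecified exponent, and Pham and Nguyen \cite{PN} have obtained error bounds for polynomial complementarity problems with exponents that decrease exponentially with the dimension.

The condition in \cite{WHQ} seems far from necessary. For a symmetric tensor, it says that the TVI amounts to minimizing a strictly convex form plus a linear term, and one expects the solutions of such problems to be special. We show that they are not. Let $S_\A(q)$ denote the solution of
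$$
x\geq 0,\qquad \A x^{m-1}+q\geq 0,\qquad x^\top(\A x^{m-1}+q)=0 .
$$
Our main result, Theorem \ref{main}, states that a map $\phi$ on a compact semialgebraic set is continuous and semialgebraic if and only if
\begin{equation}\label{rep}
\phi(u)=\pi S_\A(q(u)),
\end{equation}
where $\A$ is symmetric and strictly positive definite on the nonnegative orthant, $q$ is affine and $\pi$ is linear. The representation is exact. It applies to the solution map of every polynomial VI with the GUS-property over a closed convex semialgebraic set, and to the equilibrium map of multi-person games with a unique equilibrium. Hence, on bounded sets of data and up to additional variables, the sufficient condition of \cite{WHQ} is also necessary.

The closest earlier results, besides \cite{HGL}, are the following. Baes, Diehl and Necoara \cite{BDN} obtained continuous maps from parametric convex programs whose objective is a general convex function built from the map. Bolte, Le, Pauwels and Vaiter \cite{BLPV} realized large classes of semialgebraic functions as value functions of polynomial bilevel programs. In their convex construction, the lower level is posed over a convex hull tailored to the function. In (\ref{rep}), there is a single level, the feasible set is an orthant, and the objective is polynomial and strictly convex on the whole orthant. In real algebra, Gonz\'alez-Vega, Lombardi and Mah\'e \cite{GLM} generated the continuous functions that are integral over the polynomials from virtual roots, maxima and minima. Our result also covers functions such as $u_1^3/(u_1^2+u_2^2)$, which are not integral.

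The proof has two parts. We first write $\phi$ as a sum of functions, each of which vanishes on an algebraic set and is computed off that set from radicals of polynomials by nonsingular operations. We then realize these operations by convex penalties. The difficulty is that the penalties must fade out near the algebraic set, which would destroy strict convexity. We avoid this by confining the new variables to a simplex that shrinks to a point exactly where the penalties vanish.

We also study tensors of a fixed order $m$. Their solution maps obey an arithmetic restriction in the symmetric case, and they satisfy a H\"older estimate with exponent $1/(m-1)$ at each point. Nevertheless, at order six the locally uniform exponent can be exponentially small, and approximating the solution is PosSLP-hard. The latter is an obstacle to the algorithms asked for in \cite{WHQ}, if they are to approach the solution itself. It may be compared with the polynomial-time algorithm of Slot, Steurer and Wiedmer \cite{SSW}, which approximates the optimal value of a globally convex polynomial over a polyhedron.

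Section 2 collects definitions and known facts. Section 3 proves the decomposition of continuous semialgebraic functions. Section 4 contains the main theorem and its applications. Section 5 treats the limits of the representation and tensors of a fixed order, and Section 6 lists some questions.

\section{Preliminaries}

In this section, we fix the notation and state the results that we take from the literature.

Let $X\subseteq\R^n$ be nonempty, closed and convex, and let $F:X\to\R^n$. The VI$(X,F)$ asks for $x\in X$ with $\langle F(x),y-x\rangle\geq0$ for all $y\in X$. It has the GUS-property if the VI$(X,F+q)$ has exactly one solution for each $q\in\R^n$. We write $\mathbb{T}_{m,n}$ for the real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
The TVI$(X,\A,q)$ is the VI with the function $\A x^{m-1}+q$.

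\begin{Definition}{\rm\cite{WHQ}}
A tensor $\A\in\mathbb{T}_{m,n}$ is {\bf strictly positive definite on $X$} if $\langle \A x^{m-1}-\A y^{m-1},x-y\rangle>0$ for all distinct $x,y\in X$.
\end{Definition}

\begin{Lemma}\label{whq}{\rm\cite[Theorem 4.3]{WHQ}}
If $X$ is closed and convex, $0\in X$, and $\A$ is strictly positive definite on $X$, then the TVI$(X,\A,q)$ has exactly one solution for each $q$.
\end{Lemma}

For $X=\R^n_+$, we denote this solution by $S_\A(q)$. A \emph{form} is a homogeneous polynomial. Forms $f$ of degree $m$ correspond to symmetric tensors through $\nabla f(x)=\A x^{m-1}$. Such a tensor is strictly positive definite on $X$ if and only if $f$ is strictly convex on $X$, and the solution of the TVI is then the minimizer of $f(x)+\langle q,x\rangle$ over $X$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{p>0\}$ with $p$ a real polynomial. A map is semialgebraic if its graph is. We use the following facts from \cite{BCR}.
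\begin{itemize}
\item Sets defined by first-order formulas from semialgebraic sets are semialgebraic (the Tarski--Seidenberg theorem).
\item Real algebraic sets satisfy the descending chain condition. Each has finitely many irreducible components and is the zero set of a nonnegative polynomial.
\item If $f,g$ are continuous semialgebraic functions on a compact set and $f$ vanishes wherever $g$ does, then for every sufficiently large $N$ there is $C$ with $|f|\leq C|g|^{1/N}$ (the \L ojasiewicz inequality).
\item A continuous semialgebraic function of $u\geq0$ is, near $0$, a convergent power series in $u^{1/d}$ for some positive integer $d$ (its Puiseux expansion).
\item A real algebraic curve has an even number of half-branches at each point.
\end{itemize}
The next two lemmas are standard.

\begin{Lemma}\label{cont}
Let $X$ be closed, convex and semialgebraic, and let $F$ be polynomial. If the VI$(X,F)$ has the GUS-property, then its solution map is continuous and semialgebraic.
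\end{Lemma}
{\bf Proof.} The map is semialgebraic by the Tarski--Seidenberg theorem. Let $P_X$ be the projection onto $X$ and $G(z)=F(P_Xz)+z-P_Xz$. The solutions $x$ of the VI$(X,F+q)$ correspond bijectively to the solutions of $G(z)=-q$, through $x=P_Xz$ and $z=x-F(x)-q$. So $G$ is a continuous bijection of $\R^n$, and $G^{-1}$ is continuous by invariance of domain. \ep

\begin{Lemma}\label{alg}
Let $\mu:Z\to\R$ be semialgebraic. Then $Z$ is a finite union of semialgebraic sets $Z'$, on each of which an identity $\sum_{i\in I}p_i(u)\mu(u)^i=0$ holds, where $I$ is a nonempty finite set of nonnegative integers and the polynomials $p_i$ have no zero in $Z'$.
\end{Lemma}
{\bf Proof.} The graph of $\mu$ is a finite union of sets $\{P=0,P_1>0,\ldots,P_r>0\}$. If $(u,\mu(u))$ lies in such a set, then $P(u,\cdot)$ is not the zero polynomial, since the graph contains no vertical interval. Subdivide the projection of the set according to which coefficients of $P(u,\cdot)$ vanish. \ep

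\vspace{2mm}
Throughout, $K\subseteq\R^k$ is a nonempty compact semialgebraic set, and $t_+=\max\{t,0\}$. Simplices and cubes are compact and have nonempty interior, and cubes have edges parallel to the axes. For a simplex $\Delta\subseteq\R^n$, we put
$$
\hat\Delta=\{e(1,z):e\geq0,\ z\in\Delta\}\subseteq\R^{1+n}.
$$
This cone is the image of $\R^{1+n}_+$ under a linear isomorphism.

\section{Decomposition of Semialgebraic Functions}

In this section, we reduce continuous semialgebraic functions to a few operations. One of them is the local inversion of a polynomial map.

\begin{Definition}\label{small}
Let $R:\R^d\to\R^d$ be polynomial and let $Q\subseteq\R^d$ be a cube. A continuous map $\iota:Q\to\R^d$ is a {\bf small inverse} of $R$ if $R(\iota(a))=a$ on $Q$, and the graph of $\iota$ lies in the interior of a simplex $\Sigma\subseteq\R^{2d}$ on which the function
$$(b,\theta)\mapsto\|b\|^2+\|R(\theta)-b\|^2$$
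has a positive definite Hessian.
\end{Definition}

The point $(a,\iota(a))$ is the only zero in $\Sigma$ of the nonnegative strictly convex function $\|b-a\|^2+\|R(\theta)-b\|^2$. Hence $\iota$ is semialgebraic. At a point $(R(\theta^0),\theta^0)$, the Hessian in Definition \ref{small} is the quadratic form $2\|\xi\|^2+2\|R'(\theta^0)\zeta-\xi\|^2$. So, if $R'(\theta^0)$ is nonsingular, the inverse function theorem gives a small inverse on a cube centered at $R(\theta^0)$, with $\Sigma$ in any prescribed neighborhood of $(R(\theta^0),\theta^0)$.

\begin{Definition}
For an algebraic set $V\subseteq\R^k$, let $\E(V)$ be the smallest set of functions on $K\setminus V$ with the following properties.
\begin{itemize}
\item[(E1)] It contains the polynomials. It contains $g^\alpha$ whenever $\alpha$ is rational and $g$ is a nonnegative polynomial whose real zeros lie in $V$.
\item[(E2)] It is closed under sums, products and $\chi\mapsto\chi_+$.
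\item[(E3)] If $\iota$ is a small inverse on $Q$, and the components of $\chi:K\setminus V\to Q$ belong to it, then so do the components of $\iota\circ\chi$.
\end{itemize}
A function $\psi:K\to\R$ is {\bf basic}, with exceptional set $V$, if it is continuous, vanishes on $K\cap V$, and restricts to an element of $\E(V)$.
\end{Definition}

The elements of $\E(V)$ are continuous and semialgebraic, and $\E(V)$ is closed under maxima and minima. If $V'\subseteq V$, then elements of $\E(V')$ restrict to elements of $\E(V)$. Note that fractional powers in (E1) are applied only to polynomials.

The proof of the next proposition uses the classical device of removing the second coefficient of a polynomial, rescaling and splitting; see, for example, \cite{AKLM}.

\begin{Proposition}\label{generic}
Let $W\subseteq\R^k$ be a nonempty irreducible algebraic set, and let $\phi:K\cap W\to\R$ be semialgebraic. Then there are an algebraic set $V\subsetneq W$ and $\Psi\in\E(V)$ such that $\Psi=\phi$ on $(K\cap W)\setminus V$.
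\end{Proposition}
{\bf Proof.} Let $Z\subseteq K\cap W$ be semialgebraic. Call a semialgebraic function \emph{good on $Z$} if it agrees on $Z\setminus V$ with an element of $\E(V)$, for some algebraic set $V\subsetneq W$. Since $W$ is irreducible, a finite union of such sets $V$ is still a proper subset of $W$. Hence sums, products, maxima and minima of good functions are good.

Let $h\geq0$ be a polynomial with zero set $W$. If a polynomial $p$ does not vanish identically on $W$, and $V=W\cap\{p=0\}$, then $(p^2+h)^{\alpha/2}\in\E(V)$ agrees with $|p|^\alpha$ on $(K\cap W)\setminus V$. Considering $p_+|p|^{-1}$, we see that the indicator function of $\{p>0\}$ is good on $K\cap W$. This is trivially true also when $p$ vanishes on $W$. Thus all indicator functions of semialgebraic sets are good. We record three facts.

(a) \emph{A function that is good on $Z_1$ and on $Z_2$ is good on $Z_1\cup Z_2$.} Indeed, the two representations can be glued with the indicator function of $Z_1$. So we may pass to finite semialgebraic subdivisions.

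(b) \emph{If $\iota$ is a small inverse on $Q$, and $a:Z\to Q$ has good components, then so has $\iota\circ a$.} Indeed, maxima and minima with constants make the representatives of $a$ take values in $Q$ everywhere, and then (E3) applies.

(c) \emph{Let $\mu>0$ be semialgebraic on $Z$. After a finite subdivision, there are $C\geq1$ and a function $\lambda>0$ such that $\lambda$ and $1/\lambda$ are good and $1/C\leq\mu/\lambda\leq C$.} To see this, take an identity as in Lemma \ref{alg}. It has at least two terms. Subdivide so that the two terms of largest absolute value have fixed indices $i\neq j$. The ratio of their absolute values lies between $1/|I|$ and $|I|$. So we can take $\lambda=|p_j/p_i|^{1/(i-j)}$ and $C=|I|$.

By Lemma \ref{alg}, (a), and the identity $p_i/p_d=p_ip_d|p_d|^{-2}$, it remains to prove the following claim. \emph{If a semialgebraic function $\phi$ satisfies
$$\phi^d+a_1\phi^{d-1}+\cdots+a_d=0$$
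on $Z$, with good coefficients $a_i$, then $\phi$ is good on $Z$.}

We use induction on $d$, the case $d=1$ being clear. Replacing $\phi$ by $\phi+a_1/d$, we may assume $a_1=0$. Put $\mu=\max_i|a_i|^{1/i}$. Where $\mu=0$, we have $\phi=0$. On the rest of $Z$, we apply (c) and replace $\phi,a_i$ by $\phi/\lambda,a_i/\lambda^i$. Thus we may assume $1/C\leq\mu\leq C$. Identify monic polynomials with their coefficient vectors. Then $a=(a_1,\ldots,a_d)$ takes values in the compact set $\mathcal P$ of monic polynomials of degree $d$ that have a real root and satisfy
$$a_1=0,\qquad 1/C\leq\max_i|a_i|^{1/i}\leq C.$$

Let $P\in\mathcal P$ have a real root $\alpha$ of multiplicity $j$. Then $j<d$, since $j=d$ and $a_1=0$ would give $P=t^d$. So $P=P_1P_2$, where $P_1=(t-\alpha)^j$ and $P_2$ are coprime, monic and of positive degree. Let $R:\R^d\to\R^d$ be the multiplication of monic polynomials of degrees $j$ and $d-j$. Its derivative at $(P_1,P_2)$ is $(B_1,B_2)\mapsto B_1P_2+P_1B_2$, where $\deg B_1<j$ and $\deg B_2<d-j$. This map is injective by coprimality. Hence $R$ has a small inverse on a cube centered at $P$.

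Finitely many of these cubes cover $\mathcal P$. After a subdivision, $a$ takes values in one of them. By (b), our polynomial is then a product of two monic polynomials of lower degree with good coefficients. We subdivide according to which factor vanishes at $\phi$, and apply the induction hypothesis. \ep

\begin{Theorem}\label{decomp}
Every continuous semialgebraic function $\phi:K\to\R$ is a finite sum of basic functions.
\end{Theorem}
{\bf Proof.} We show that, for every algebraic set $W$, there is a finite sum $\phi_W$ of basic functions, with exceptional sets contained in $W$, such that $\phi_W=\phi$ on $K\cap W$. The theorem is the case $W=\R^k$. For $W=\varnothing$, take $\phi_W=0$. By the descending chain condition, we may assume that $W\neq\varnothing$ and that the statement holds for all proper algebraic subsets of $W$.

Apply Proposition \ref{generic} to one irreducible component of $W$, and add the other components to the resulting set. This gives an algebraic set $V\subsetneq W$ and $\Psi\in\E(V)$ with $\Psi=\phi$ on $(K\cap W)\setminus V$. The function $\phi_V$ restricts to an element of $\E(V)$, and $\phi-\phi_V$ is continuous, semialgebraic and zero on $K\cap V$. Let $g\geq0$ be a polynomial with zero set $V$. By the \L ojasiewicz inequality,
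$$|\phi-\phi_V|\leq\sigma:=Cg^{1/N}\quad\mbox{on }K$$
for some $C$ and $N$. Define $\psi=0$ on $K\cap V$, and
$$
\psi=\max\{-\sigma,\min\{\sigma,\Psi-\phi_V\}\}\quad\mbox{on }K\setminus V.
$$
Since $|\psi|\leq\sigma$, the function $\psi$ is continuous on $K$. So it is basic, with exceptional set $V$. On $K\cap W$ it equals $\phi-\phi_V$. Hence we can take $\phi_W=\phi_V+\psi$. \ep

\section{Solution Maps of the TVI}

In this section, we realize basic functions by strictly convex forms and deduce the main theorem. The degree has to be chosen last, since every step of the construction raises it. We therefore work with all sufficiently large even degrees at once.

For $u\in K$, we write $\hat u=(1,u)$ and $\lambda_m(u)=\|\hat u\|^{-(m-2)/(m-1)}$. The vector $\lambda_m(u)\hat u$ is the unique minimizer of $\frac1m\|w\|^m-\langle\hat u,w\rangle$ over $w=(w_0,w')\in\R^{1+k}$.

\subsection{Approximate Radicals}

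We first produce $g^{1/N}$ with a small relative error. For $L\geq2$ with $L>\max_K\|u\|$, let
$$
D_L=\{(w,s)\in\R^{1+k}\times\R:\ \|w'\|\leq Lw_0,\ 0\leq s\leq Lw_0\}.
$$

\begin{Lemma}\label{root}
Let $g$ be a polynomial with $0\leq g\leq1$ on $K$, let $N$ be a positive integer, and let $0<\varepsilon<1$. For every sufficiently large even $m$, there is a form $h$ of degree $m$ with the following properties.
\begin{itemize}
\item[(i)] $h$ is strictly convex on $D_L$, and for some $c>0$ we have $\nabla^2h\succeq c\,w_0^{m-2}(s/w_0)^{3N-1}I$ on $D_L\setminus\{0\}$.
\item[(ii)] For each $u\in K$, the function $h(w,s)-\langle\hat u,w\rangle$ attains its minimum over $D_L$ at a point with $w_0>0$ and
$$\|w-\lambda_m(u)\hat u\|\leq\varepsilon,\qquad |g(u)-(s/w_0)^N|\leq\varepsilon(s/w_0)^N.$$
\end{itemize}
\end{Lemma}
{\bf Proof.} Write $v=w'/w_0$, $r=s/w_0$ and $\gamma=g(v)$. For $\kappa,\delta>0$, put
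$$
H(\gamma,r)=\frac{r^{3N+1}}{3N+1}+\frac\kappa2\gamma^4r^2-\gamma^3r,\quad
G=w_0^mH(\gamma,r),\quad h=\frac1m\|w\|^m+\delta G.
$$
For large even $m$, both $G$ and $h$ are forms of degree $m$. We choose $\kappa$ small first, and then $\delta$. Constants $C$ below do not depend on $\delta$ or $u$.

(i) We have $G_s=w_0^{m-1}(r^{3N}+\kappa\gamma^4r-\gamma^3)$. On the compact slice $w_0=1$ of $D_L$, it follows that
$$
G_{ss}=3Nr^{3N-1}+\kappa\gamma^4,\qquad \|\nabla_wG_s\|\leq C(r^{3N}+\gamma^2),
$$
and hence $\|\nabla_wG_s\|^2\leq CG_{ss}$. On this slice, the Hessian of $\frac1m\|w\|^m$ in $w$ is at least $I$. So, for small $\delta$, the second derivative of $h$ in a direction $(\xi,\zeta)$ is at least
$$
(1-C\delta)\|\xi\|^2+\frac\delta2G_{ss}\zeta^2\geq\frac12\|\xi\|^2+\frac\delta2r^{3N-1}\zeta^2 .
$$
By homogeneity, this gives the Hessian bound. On a nontrivial segment in $D_L$, either $\xi\neq0$, or $s>0$ at all inner points. Hence $h$ is strictly convex.

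(ii) Since $|G|\leq C\|w\|^m$ on $D_L$, the minimizers exist and are uniformly bounded for small $\delta$. By compactness, $w\to\lambda_m(u)\hat u$ as $\delta\to0$, uniformly in $u\in K$. For small $\delta$, this proves the first inequality. It also shows that $w_0$ is bounded away from zero, $\|v\|<L$ and $\gamma<2$.

We use $(w,r)$ as coordinates. The number $r$ minimizes $H(\gamma,\cdot)$ on $[0,L]$. If $\gamma\leq0$, then $r=0$. If $\gamma>0$, then $H_r(\gamma,0)<0<H_r(\gamma,L)$, so that $r^{3N}=\gamma^3(1-\kappa\gamma r)$ and
\begin{equation}\label{e1}
1-2\kappa L\leq(r^N/\gamma)^3\leq1 .
\end{equation}
In both cases $r^N\leq|\gamma|$, whence $|H|+|H_\gamma|\leq C|\gamma|$. Stationarity in $w$, with $r$ fixed, now gives
$$\big\|\,\|w\|^{m-2}w-\hat u\,\big\|\leq C\delta|\gamma|.$$
Dividing the last $k$ coordinates of $\|w\|^{m-2}w$ by the first, we obtain $\|v-u\|\leq C\delta|\gamma|$. Therefore
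\begin{equation}\label{e2}
|g(u)-\gamma|\leq C\delta|\gamma| .
\end{equation}
Let $C\delta<1$. Since $g(u)\geq0$, (\ref{e2}) excludes $\gamma<0$. If $\gamma=0$, then $g(u)=r=0$. If $\gamma>0$, then (\ref{e1}) and (\ref{e2}) give $|g(u)r^{-N}-1|\leq\varepsilon$ for small $\kappa$ and $\delta$. \ep

\subsection{Realization of Basic Functions}

In this subsection, we fix a basic function $\psi$ with exceptional set $V$. Its restriction to $K\setminus V$ is obtained by finitely many applications of (E1)--(E3). Let $g_*\geq0$ be a polynomial with zero set $V$. Since $g^\alpha=(gg_*)^\alpha g_*^{-\alpha}$, we may assume, after rescaling, that all powers used in (E1) are powers of nonnegative polynomials $g_2,\ldots,g_p$, where $p\geq2$, each $g_i$ has zero set $V$, and $g_i\leq1$ on $K$.

Choose a common multiple $N$ of the denominators of the exponents, and put $g_1=4^{-N}g_2\cdots g_p$. By the \L ojasiewicz inequality, we can take $N$ so large that, on $K$,
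\begin{equation}\label{e3}
|\psi|\leq Cg_1^{1/N},\qquad 4g_1^{1/N}\leq g_i^{1/N}\quad(2\leq i\leq p).
\end{equation}

\begin{Definition}
A {\bf model} consists of a simplex $\Delta\subseteq\R^n$, defined by $n+1$ affine inequalities of which one, $s(z)\geq0$, is distinguished; an affine map $q:\R^k\to\R^{1+n}$; a positive integer $a$; a constant $c>0$; and, for every sufficiently large even $m$, a form $f_m(e,z)$ of degree $m$. These data must satisfy the following conditions.
\begin{itemize}
\item[(M1)] $f_m$ is strictly convex on $\hat\Delta$, and for some $c_m>0$ its full Hessian satisfies $\nabla^2f_m(1,z)\succeq c_ms(z)^aI$ for all $z\in\Delta$.
\item[(M2)] For $u\in K$, the minimizer of $f_m+\langle q(u),\cdot\rangle$ over $\hat\Delta$ has the form $(1,z_m(u))$. Moreover, $s(z_m(u))\geq c\,g_1(u)^{1/N}$, and $s(z_m(u))=0$ if $u\in V$.
\end{itemize}
Let $\Delta^+=\{z\in\Delta:s(z)>0\}$. A {\bf regular function} is a quotient of two polynomials in $z$, independent of $m$, whose denominator is positive on $\Delta^+$. The model {\bf computes} $\chi:K\setminus V\to\R$ if some regular function $A$ satisfies $A(z_m(u))=\chi(u)$ for all $u\in K\setminus V$ and all large even $m$.
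\end{Definition}

It is essential that $\Delta$, $a$ and $c$ do not depend on $m$. Sums and products of regular functions are regular. So is the reciprocal of a regular function that is positive on $\Delta^+$.

\begin{Lemma}\label{base}
For every $\varepsilon>0$, there is a model that computes the coordinates $u_1,\ldots,u_k$ and has regular functions $r_1,\ldots,r_p$, positive on $\Delta^+$, with
$$|g_i(u)\,r_i(z_m(u))^{-N}-1|\leq\varepsilon\quad\mbox{for all }u\in K\setminus V.$$
\end{Lemma}
{\bf Proof.} Let $\lambda_0=\min_K\|\hat u\|^{-1}$, so that $\lambda_0\leq\lambda_m(u)\leq1$. We may assume $\varepsilon\leq\lambda_0/10$. The variables are
$$z=(x,w^1,\ldots,w^p,s_1,\ldots,s_p),\qquad x,w^i\in\R^{1+k},\quad s_i\in\R.$$
Define $\Delta$ by the following inequalities: $x_0$ and all $w^i_0$ are at least $\lambda_0/2$; the other coordinates of $x$ and $w^i$ are at least $-B$; $s:=s_1\geq0$; $s_i\geq s_1$ for $i\geq2$; and the sum of all coordinates is at most $B'$. We take $B=1+\max_K\|\hat u\|$, and $B'$ larger than $B$ times the number of coordinates. Then $\Delta$ is a simplex.

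Choose $L$ so large that $(w^i,s_i)\in D_L$ for all $z\in\Delta$ and all $i$. Let $h_i$ be the form given by Lemma \ref{root} for $g_i$, and put
$$
f_m=\frac{e^m}m+\frac{\|x\|^m}m+\sum_{i=1}^ph_i(w^i,s_i),\qquad
\langle q(u),(e,z)\rangle=-e-\Big\langle\hat u,x+\sum_{i=1}^pw^i\Big\rangle .
$$
The form $f_m$ is strictly convex on $\R\times\R^{1+k}\times D_L^p$, which contains $\hat\Delta$. Since $s_i\geq s$ on $\Delta$, condition (M1) holds with $a=3N-1$.

Over this product, the minimizer has $e=1$ and $x=\lambda_m(u)\hat u$, and $(w^i,s_i)$ is as in Lemma \ref{root}(ii). By the choice of $\varepsilon$,
$$
\tfrac12\lambda_m(u)g_i(u)^{1/N}\leq s_i\leq2\lambda_m(u)g_i(u)^{1/N}.
$$
With (\ref{e3}), this gives $0\leq s_1\leq s_i\leq2$. All coordinates have absolute value at most $B$, and $w^i_0\geq\lambda_0/2$. So the minimizer lies in $\{1\}\times\Delta$, and (M2) holds. The regular function $x_j/x_0$ computes $u_j$, and we take $r_i=s_i/w^i_0$. \ep

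\vspace{2mm}
The next lemma adds variables to a model without moving the old ones. Let $\Sigma_d=\{\eta\in\R^d_+:\sum_j\eta_j\leq1\}$.

\begin{Lemma}\label{extend}
Let a model be given, and let $E(z,\eta)$ be a polynomial in $\eta\in\R^d$ with regular coefficients. Suppose that $E\geq0$ and $\nabla^2_\eta E\succ0$ on $\Delta^+\times\Sigma_d$. Suppose also that there is $\beta<1$ such that, for all large even $m$ and all $u\in K\setminus V$, the function $E(z_m(u),\cdot)$ has a zero $\eta_m(u)\in\Sigma_d$ with coordinate sum at most $\beta$. Then there is a model with simplex
$$
\Delta'=\Big\{(z,t):z\in\Delta,\ t\in\R^d_+,\ s'(z,t):=s(z)-\sum_jt_j\geq0\Big\}
$$
and distinguished function $s'$, whose minimizers are given by
$$
z_m'(u)=\begin{cases}\big(z_m(u),\,s(z_m(u))\eta_m(u)\big),&u\in K\setminus V,\\ (z_m(u),0),&u\in K\cap V.\end{cases}
$$
In the new model, the old regular functions and the components of $\eta=t/s$ are regular.
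\end{Lemma}
{\bf Proof.} The inequality $s\geq0$ follows from $s'\geq0$ and $t\geq0$. So the compact set $\Delta'$, which has nonempty interior, is defined by $n+d+1$ affine inequalities and is a simplex. The last assertion holds because $s'>0$ implies $s>0$.

Multiplying $E$ by the denominators of its coefficients, we may assume that $E$ is a polynomial. For a large integer $j$, the function $\rho(z,t)=s^jE(z,t/s)$ is a polynomial. On the dense subset of $\Delta'$ where $s>0$, we have $\rho\geq0$ and $\nabla_t^2\rho\succ0$. The \L ojasiewicz inequality, applied to $s$ and the smallest eigenvalue of $\nabla^2_t\rho$, gives $c_0>0$ and a positive integer $b$ with
$$\nabla^2_t\rho\succeq c_0s^bI\quad\mbox{on }\Delta'.$$
Put $\nu=a+b+2$. None of these data depends on $m$.

For $m\geq\nu+\deg\rho$, let $T(e,z,t)$ be the form of degree $m$ with $T(1,z,t)=s^\nu\rho$. It is nonnegative on $\hat\Delta'$. It is divisible by $\hat s^\nu$, where $\hat s$ is the linear form $e\,s(z/e)$, which does not involve $t$. Let $(z,t)\in\Delta'$, $\xi\in\R^{1+n}$ and $\zeta\in\R^d$. The second derivative of $T$ at $(1,z,t)$ in the direction $(\xi,\zeta)$ is at least
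$$
c_0s^{\nu+b}\|\zeta\|^2-C_ms^{\nu-1}\|\xi\|\|\zeta\|-C_ms^{\nu-2}\|\xi\|^2
\geq\frac{c_0}2s^{\nu+b}\|\zeta\|^2-C_m's^a\|\xi\|^2
$$
for some $C_m,C_m'>0$. Here we used $2(\nu-1)-(\nu+b)=a$ and the boundedness of $s$. Define
$$f_m'=f_m+\frac{c_m}{2C_m'}\,T,\qquad q'(u)=(q(u),0).$$
By (M1), there is $c_m'>0$ such that, on $\Delta'$,
$$\nabla^2f_m'(1,z,t)\succeq c_m's^{\nu+b}I\succeq c_m'(s')^{\nu+b}I.$$

Consider a nontrivial segment in $\hat\Delta'$. If $\hat s$ is not identically zero on it, then $\hat s>0$ at all inner points, and the Hessian of $f_m'$ is positive definite there by homogeneity. Otherwise, $t=0$ and $f_m'=f_m$ on the segment. In both cases, $f_m'$ is strictly convex on the segment. This proves (M1), with exponent $\nu+b$.

The point $(1,z_m'(u))$ minimizes $f_m+\langle q(u),\cdot\rangle$ over $\hat\Delta'$, and $T$ vanishes at it. Hence it is the new minimizer. At this point, $(1-\beta)s\leq s'\leq s$, which proves (M2). \ep

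\vspace{2mm}
We apply Lemma \ref{extend} to two penalties. Weighted squares of residuals, with a product term that enforces complementarity, were used by Fearnley, Goldberg, Hollender and Savani \cite{FGHS} to encode piecewise linear circuits in quadratic programs.

\begin{Proposition}\label{realize}
There are a model and a linear function $\pi$ such that $\psi(u)=\pi(z_m(u))$ for all $u\in K$ and all large even $m$.
\end{Proposition}
{\bf Proof.} We describe two ways to extend a model. Both preserve the functions already computed.

\emph{Inversion step.} Let $\iota:Q\to\R^d$ be a small inverse of $R$, with simplex $\Sigma$. Let $A$ be a vector of regular functions with $A(z_m(u))\in Q$ for all $u\in K\setminus V$ and all large even $m$. Identify $\Sigma$ affinely with $\Sigma_{2d}$, and take
$$E=\|b-A(z)\|^2+\|R(\theta)-b\|^2,\qquad(b,\theta)\in\Sigma .$$
Its Hessian in $(b,\theta)$ does not depend on $z$ and is positive definite. At $z=z_m(u)$, it vanishes at $(A,\iota(A))$. The graph of $\iota$ is a compact subset of the interior of $\Sigma$, so a suitable $\beta<1$ exists. Lemma \ref{extend} gives a model in which $\theta$ is a vector of regular functions, with value $\iota(A(z_m(u)))$ at the minimizer.

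\emph{Sign step.} Let $A$ be regular, with $|A(z_m(u))|\leq1/2$ for all $u\in K\setminus V$ and all large even $m$. Take
$$E=(\eta_1-\eta_2-A(z))^2+2\eta_1\eta_2,\qquad\eta\in\Sigma_2 .$$
This function is nonnegative, its Hessian in $\eta$ is $2I$, and it vanishes at $(A_+,(-A)_+)$. So Lemma \ref{extend} applies with $\beta=1/2$.

The map $\theta\mapsto\theta^N$ has a small inverse on some interval $[1-\varepsilon,1+\varepsilon]$, with $\Sigma\subseteq\{\theta>0\}$. Start from the model of Lemma \ref{base} for this $\varepsilon$. For each $i$, apply the inversion step to $A=g_i(x'/x_0)r_i^{-N}$. The regular function $r_i\theta$ is positive and computes $g_i^{1/N}$ exactly. Its reciprocal computes $g_i^{-1/N}$. Thus we obtain a model that computes all functions of type (E1) used in the construction of $\psi$.

We now follow that construction. Sums and products need no extension, and (E3) is an inversion step. If $B$ computes $\chi$, we apply the sign step to $A=B/(1+B^2)$, and then $(1+B^2)\eta_1$ computes $\chi_+$. After finitely many steps, we have a model in which a regular function $B$ computes $\psi$ on $K\setminus V$.

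It remains to make the output linear. By (\ref{e3}) and (M2), there is $M>0$, independent of $m$, with $|\psi(u)|\leq\frac M2s(z_m(u))$. Apply the sign step to $A=B/(Ms)$. For $u\in K\setminus V$, the two new coordinates of the minimizer satisfy
$$M(t_1-t_2)=Ms(\eta_1-\eta_2)=\psi(u).$$
For $u\in K\cap V$, we have $t=0$ and $\psi(u)=0$. So we take $\pi=M(t_1-t_2)$. \ep

\subsection{The Main Theorem and Two Applications}

\begin{Theorem}\label{main}
Let $K\subseteq\R^k$ be a nonempty compact semialgebraic set, and let $\phi:K\to\R^l$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\phi$ is continuous and semialgebraic.
\item[(ii)] There are $n$, an affine map $q:\R^k\to\R^n$ and a linear map $\pi:\R^n\to\R^l$ with the following property. For every sufficiently large even $m$, there is a symmetric tensor $\A\in\mathbb{T}_{m,n}$, strictly positive definite on $\R^n_+$, such that
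$$\phi(u)=\pi S_\A(q(u))\quad\mbox{for all }u\in K.$$
\item[(iii)] $\phi=\pi\circ S\circ q$ on $K$, where $q$ is affine, $\pi$ is linear, and $S$ is the solution map of a polynomial VI with the GUS-property over a closed convex semialgebraic set.
\end{itemize}
\end{Theorem}
{\bf Proof.} By Lemma \ref{whq}, (ii) implies (iii). By Lemma \ref{cont}, (iii) implies (i).

Assume (i). By Theorem \ref{decomp}, each component of $\phi$ is a finite sum of basic functions. For each summand, take a model as in Proposition \ref{realize}, in its own set of variables. A linear change of variables, independent of $m$, turns its cone $\hat\Delta$ into an orthant. Let $m$ be even and large enough for all these models. The sum of their forms has degree $m$ and is strictly convex on the product of the orthants. With the sum of the linear terms added, it is minimized block by block. Each summand, and hence each component of $\phi(u)$, is therefore a linear function of the minimizer. The symmetric tensor of this form satisfies (ii). \ep

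\vspace{2mm}
Taking for $K$ a ball and for $\phi$ a solution map, we obtain the converse of Lemma \ref{whq} announced in the introduction.

\begin{Corollary}
Let $X\subseteq\R^k$ be nonempty, closed, convex and semialgebraic, and let $F$ be a polynomial map. The VI$(X,F)$ has the GUS-property if and only if, for every $r>0$, there are a symmetric tensor $\A$ that is strictly positive definite on an orthant $\R^n_+$, an affine map $q$ and a linear map $\pi$ such that the solution set of the VI$(X,F+u)$ is $\{\pi S_\A(q(u))\}$ whenever $\|u\|\leq r$.
\end{Corollary}

The second application concerns the multi-person games of \cite[Section 3]{WHQ}, in which the cost of each player is a multilinear function given by a payoff tensor. Since a player's cost is linear in that player's own strategy, the associated TVI is not strictly monotone as soon as some player has two strategies.

\begin{Corollary}
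Fix nonempty compact convex semialgebraic strategy sets. Let $K$ be a compact semialgebraic set of tuples of payoff tensors, such that each game $u\in K$ has exactly one Nash equilibrium $\phi(u)$. Then $\phi$ has a representation as in Theorem \ref{main}(ii). In particular, one tensor serves for all games in $K$, and the payoffs enter only the vector $q$.
\end{Corollary}
{\bf Proof.} The graph of $\phi$ is semialgebraic and closed, and $\phi$ takes values in a compact set. So $\phi$ is continuous, and Theorem \ref{main} applies. \ep

\section{Limits of the Representation}

In this section, we show that Theorem \ref{main} cannot be strengthened in several natural ways, and we examine what remains of it at a fixed order.

\subsection{Restrictions on Solution Maps}

The set $K$ cannot be replaced by $\R^k$. Indeed, $S_\A$ is continuous and $S_\A(t^{m-1}q)=tS_\A(q)$ for $t\geq0$, so $\|S_\A(q)\|\leq C\|q\|^{1/(m-1)}$. It also matters that strict positive definiteness is required only on the feasible set.

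\begin{Proposition}
If $\A$ is strictly positive definite on $\R^n$, then there are no affine map $q$ and linear function $\pi$ with $\pi S_\A(q(u))=\sqrt u$ on $[1,2]$.
\end{Proposition}
{\bf Proof.} Suppose that they exist. On some open interval $J\subseteq[1,2]$, the support $I$ of $S_\A(q(u))$ is constant. Let $X$ be the subspace of vectors supported in $I$. For $u\in J$, the vector $S_\A(q(u))$ solves the TVI$(X,\A,q(u))$, which is the system
$$x\in X,\qquad(\A x^{m-1}+q(u))_i=0\quad(i\in I).$$
By Lemmas \ref{whq} and \ref{cont}, the algebraic set $Z$ of all solutions $(u,x)$ of this system projects homeomorphically onto the $u$-axis. Its algebraic subset $Z'=\{(u,x)\in Z:(\pi x)^2=u\}$ projects onto a closed semialgebraic subset of $[0,\infty)$ that contains $J$. Above the left endpoint of the component containing $J$, the curve $Z'$ has exactly one half-branch. This is impossible. \ep

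\vspace{2mm}
Next, we ask \emph{whether one order suffices for all sufficiently smooth functions}. The answer is negative, for an arithmetic reason.

\begin{Theorem}\label{prime}
Let $\A\in\mathbb{T}_{m,n}$ be symmetric and strictly positive definite on $\R^n_+$, and let $q:\R\to\R^n$ be affine. Let $d$ be the least positive integer such that $S_\A(q(u))$ is a power series in $u^{1/d}$ for small $u\geq0$. Then every prime factor of $d$ is at most $m-1$.
\end{Theorem}
{\bf Proof.} Suppose that a prime $p\geq m$ divides $d$. Write $S_\A(q(\tau^d))=\sum_{j=0}^{p-1}x^j(\tau)$, where $x^j$ collects the powers of $\tau$ with exponent congruent to $j$ modulo $p$. Let $f$ be the form of $\A$. For $\zeta\in\R^{p-1}$, put
$$
x(\tau,\zeta)=x^0(\tau)+\sum_{j=1}^{p-1}\zeta_jx^j(\tau),\qquad
\Phi(\tau,\zeta)=f(x(\tau,\zeta))+\langle q(\tau^d),x(\tau,\zeta)\rangle .
$$
Let $\mathbf 1=(1,\ldots,1)$. For fixed $\zeta>0$, the coefficients of the series $x(\tau,\zeta)$ have the same signs as those of $x(\tau,\mathbf 1)$. Hence $x(\tau,\zeta)\geq0$ for small $\tau>0$.

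The function $\Phi$ depends on $\zeta$. Otherwise, uniqueness of the minimizer would give $x^j=0$ for all $j\geq1$, contrary to the minimality of $d$. So, for some $c$,
$$\Phi(\tau,\zeta)-\Phi(\tau,0)=\tau^cP(\zeta)+O(\tau^{c+1}),$$
where $P\neq0$ is a polynomial of degree at most $m$ with $P(0)=0$. Dividing by $\tau^c$ and letting $\tau\to0^+$, we see that $P$ is convex on the open orthant and is minimized there at $\mathbf 1$. By continuity, the same holds on $\R^{p-1}_+$. By construction, every monomial $\zeta^\alpha$ of $P$ satisfies
\begin{equation}\label{weight}
\sum_jj\alpha_j\equiv c\pmod p .
\end{equation}

If $\zeta_j$ and $\zeta_j^i$ both occur in $P$, then $i\equiv1\pmod p$ by (\ref{weight}), and so $i=1$ because $i\leq m\leq p$. Thus, if $\zeta_j$ occurs, $P$ is linear on the $j$th axis. As $P$ is bounded below on the orthant, we conclude that $\nabla P(0)\geq0$. By convexity, $P\geq0$ on the orthant. It follows that $P(\mathbf 1)=0$, and that $P(t\mathbf 1)=0$ for $0\leq t\leq1$, hence for all $t$. For $\zeta\geq0$ and $t\geq0$, we then have
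$$0\leq P(\zeta+t\mathbf 1)\leq\tfrac12P(2\zeta)+\tfrac12P(2t\mathbf 1)=\tfrac12P(2\zeta).$$
A polynomial that is bounded on a half-line is constant. So $P$ is invariant under translations along $\mathbf 1$.

Let $\omega\in\mathbb C$ satisfy $\omega^p=1$. By (\ref{weight}), the substitution $\zeta_j\mapsto\omega^j\zeta_j$ multiplies $P$ by $\omega^c$. Hence $P$ is also invariant under translations along $(\omega,\omega^2,\ldots,\omega^{p-1})$. These vectors span $\mathbb C^{p-1}$. So $P$ is constant, which is a contradiction. \ep

\vspace{2mm}
In particular, let $p$ be a prime and $r$ a nonnegative integer. The $C^r$ function $u^{r+1/p}$ on $[0,1]$ can be represented as in Theorem \ref{main}(ii) only if $m\geq p+1$. The form $x^{p+1}/(p+1)$ shows that the bound in Theorem \ref{prime} is attained.

There is also a metric restriction, which does not need symmetry. For strictly positive definite tensors on the orthant, it gives the best exponent in the upper H\"older stability proved in \cite{H}, as the form $x^m/m$ shows.

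\begin{Proposition}\label{calm}
Let $\A\in\mathbb{T}_{m,n}$ be strictly positive definite on $\R^n_+$. For every $q^0$, there is $C$ such that $\|S_\A(q)-S_\A(q^0)\|\leq C\|q-q^0\|^{1/(m-1)}$ for all $q$ near $q^0$.
\end{Proposition}
{\bf Proof.} Let $F(x)=\A x^{m-1}$ and $x^0=S_\A(q^0)$. Let $U$ be the compact set of unit vectors $v$ with $v_i\geq0$ whenever $x^0_i=0$. Choose $\tau>0$ with $x^0+\tau U\subseteq\R^n_+$. For $v\in U$, the polynomial
$$p_v(t)=\langle F(x^0+tv)-F(x^0),v\rangle$$
has degree at most $m-1$, vanishes at $0$ and is strictly increasing on $[0,\tau]$. By compactness, $p_v(\tau)\geq c>0$ on $U$. For $0<t\leq\tau$, we have $|p_v|\leq p_v(t)$ on $[0,t]$. Lagrange interpolation at $m$ equally spaced points of $[0,t]$ gives
$$c\leq p_v(\tau)\leq C_m(\tau/t)^{m-1}p_v(t).$$
For $q$ near $q^0$, continuity gives $S_\A(q)=x^0+tv$ with $v\in U$ and $0\leq t\leq\tau$. If $t>0$, adding the two variational inequalities yields $p_v(t)\leq\|q-q^0\|$, and the result follows. \ep

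\subsection{Tensors of Order Six}

In spite of these restrictions, a small order already allows very bad behavior. We use an explicit variant of Lemma \ref{extend}.

\begin{Lemma}\label{six}
Let $\Delta$ be a simplex in the variables $(y,t)$, where $t\in\R$. Let $\rho(y)$ be a polynomial of degree at most four that is nonnegative on $\Delta$. For $1\leq j\leq J$, let $h_j(y)$ be a polynomial of degree at most two, and let $\tau_j\in\{0,1\}$. Assume that $\Delta$ has at most one point above each common zero of the $h_j$.

Let $B\geq J$ bound, on $\Delta$, the number $|t|+1$ and the norms of $\rho$, of the $h_j$, and of their first and second derivatives. Assume $\nabla^2\rho\succeq I/B$ on $\Delta$. Put $\delta=1/(32B^6)$, $M=27B^3$ and
$$P(y,t)=\rho(y)+\delta\sum_jh_j(y)^2(t-\tau_j)^2.$$
Then the form $f=e^6(M+P(y/e,t/e))$ is strictly convex on $\hat\Delta$.
\end{Lemma}
{\bf Proof.} Primes denote derivatives in a direction $(\xi,\zeta)$. For $h=h_j$ and $\ell=t-\tau_j$,
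$$
(h^2\ell^2)''=2h^2\zeta^2+8hh'\ell\zeta+2\ell^2(h'^2+hh'')\geq h^2\zeta^2-16B^4\|\xi\|^2 .
$$
With $\kappa=\sum_jh_j^2\leq B^3$, we get
$$
P''\geq\frac{\|\xi\|^2}{2B}+\delta\kappa\zeta^2,\qquad |P'|\leq2B\|\xi\|+2\delta B\kappa|\zeta| ,
$$
and hence $P'^2\leq16B^3P''$. The second derivative of $f$ at $(1,y,t)$ in the direction $\xi_0(1,y,t)+(0,\xi,\zeta)$ is
$$
30(M+P)\xi_0^2+10\xi_0P'+P''\geq10B^3\xi_0^2+\tfrac12P''.
$$
For a nonzero direction, this is positive unless $\xi_0=0$, $\xi=0$ and $\kappa=0$. By the assumption on common zeros, that case does not occur at an inner point of a segment in $\hat\Delta$ with this direction. \ep

\vspace{2mm}
The first consequence is that the constant in Proposition \ref{calm} need not be locally bounded.

\begin{Theorem}\label{holder}
For every $n\geq1$, there is a symmetric tensor $\A\in\mathbb{T}_{6,n+2}$, strictly positive definite on $\R^{n+2}_+$, such that $S_\A$ is not locally H\"older continuous with exponent $2^{-n}$.
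\end{Theorem}
{\bf Proof.} Apply Lemma \ref{six} with
$$\Delta=\Big\{(y,t)\in\R^{n+1}:0\leq t\leq y_1,\ y_2,\ldots,y_n\geq0,\ \sum_iy_i\leq1\Big\},$$
$\rho=\|y\|^2$, all $\tau_j=0$, $h_j=y_{j+1}-y_j^2$ for $j<n$, and $h_n=y_n^2$. The only common zero is $y=0$, which forces $t=0$.

For small $\varepsilon>0$, let $y_j=\varepsilon^{2^{j-1}}$. The points $(1,y,0)$ and $(1,y,\varepsilon)$ lie in $\hat\Delta$ at distance $\varepsilon$, and tend to $(1,0,0)$. Since $h_j(y)=0$ for $j<n$, the gradients of $f$ at these points differ by the gradient of $\delta y_n^4t^2$ at the second one. Its norm is $O(\varepsilon^{3\cdot2^{n-1}})=o(\varepsilon^{2^n})$. Each point $x\in\hat\Delta$ solves the TVI with $q=-\nabla f(x)$. So the solution map is not locally H\"older continuous with exponent $2^{-n}$. A linear change of variables turns $\hat\Delta$ into $\R^{n+2}_+$. \ep

\vspace{2mm}
The problem PosSLP \cite{ABKM} asks whether the integer computed from $1$ by a given sequence of additions, subtractions and multiplications is positive. It is not known to lie in NP, and a polynomial-time algorithm for it would give one for comparing sums of square roots \cite{ABKM}. Etessami and Yannakakis \cite{EY} proved that approaching a Nash equilibrium of a three-player game is PosSLP-hard. The same holds for our strictly convex problems.

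\begin{Theorem}\label{hard}
From an instance of PosSLP, one can compute in polynomial time a rational symmetric tensor $\A$ of order six, strictly positive definite on the orthant, and a rational vector $q$, such that a designated coordinate of $S_\A(q)$ equals $1$ for a positive instance and $0$ otherwise. Hence finding a point within distance $1/3$ of $S_\A(q)$ is PosSLP-hard.
\end{Theorem}
{\bf Proof.} Replacing the output $A$ by $2A-1$, we may assume that it is nonzero. We first make a standard normalization (compare \cite{EY}). Represent each intermediate value as $(\alpha-\beta)/\gamma$ with $\alpha,\beta\geq0$ and $\gamma>0$, starting from the triple $(1,0,1)$. Negation exchanges $\alpha$ and $\beta$. A sum and a product are represented, respectively, by
$$
\tfrac12(\alpha\gamma'+\alpha'\gamma,\ \beta\gamma'+\beta'\gamma,\ \gamma\gamma'+0),\qquad
\tfrac12(\alpha\alpha'+\beta\beta',\ \alpha\beta'+\alpha'\beta,\ \gamma\gamma'+0).
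$$
We obtain equations $y_i=G_i(y)$, $1\leq i\leq n$, where $G_1=0$, $G_2=1$, and every other $G_i$ is the product or the average of two earlier variables. Their solution $y^*$ lies in $[0,1]^n$. For two known indices $a,b$, the number $D=y_a^*-y_b^*\neq0$ has the sign of the output.

Introduce variables $y_{n+1},y_{n+2},t$, and let $\Delta=\{(y,t)\geq0:\sum_iy_i+t\leq n+3\}$. Put
\begin{align*}
r_i&=y_i-G_i(y),&\rho_i&=r_i^2\qquad(1\leq i\leq n),\\
r_{n+1}&=y_{n+1}-y_{n+2}-y_a+y_b,&\rho_{n+1}&=r_{n+1}^2+2y_{n+1}y_{n+2}.
\end{align*}
Split a direction $\xi$ into the blocks $\xi^i=\xi_i$ for $i\leq n$ and $\xi^{n+1}=(\xi_{n+1},\xi_{n+2})$. The Hessian of $\rho_i$ in its own block is $2I$, and $\rho_i$ involves at most two earlier variables. On $\Delta$, the mixed second derivatives between its own block and these variables are $O(n)$, and the remaining ones are $O(n^2)$. So there is an absolute integer constant $C\geq1$ with
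$$\rho_i''\geq\|\xi^i\|^2-Cn^2\sum_{j<i}\|\xi^j\|^2 .$$
Let $\omega=1/(4Cn^2)$ and $\rho=\sum_{i=1}^{n+1}\omega^i\rho_i$. Summing, we get $\nabla^2\rho\succeq\frac12\omega^{n+1}I$ on $\Delta$.

Apply Lemma \ref{six}, taking as the $h_j$ the polynomials $r_1,\ldots,r_{n+1},y_{n+2}$ with $\tau_j=0$, and $y_{n+1}$ with $\tau_j=1$. They have no common zero, since $D\neq0$. One can take for $B$ an integer with $O(n\log n)$ bits. Extend $y^*$ by $y^*_{n+1}=D_+$ and $y^*_{n+2}=(-D)_+$. Put $t^*=1$ if $D>0$, and $t^*=0$ otherwise. Then $(y^*,t^*)\in\Delta$ and $P(y^*,t^*)=0$. On $\hat\Delta$,
$$f-6Me\geq M(e^6-6e)\geq-5M,$$
with equality at $(1,y^*,t^*)$. So this point is the minimizer. Finally, the rational change of variables to $(y,t,(n+3)e-\sum_iy_i-t)$ turns $\hat\Delta$ into an orthant and keeps $t$ as a coordinate. \ep

\section{Conclusions}

We characterized the solution maps of tensor variational inequalities with the GUS-property. On compact sets, and up to affine maps of the data and linear maps of the solution, they are exactly the continuous semialgebraic maps, and symmetric tensors that are strictly positive definite on the orthant already produce all of them. So any further regularity theorem for this class must depend on the order or the dimension, as Theorem \ref{prime} and Proposition \ref{calm} do, or must fail to survive these affine and linear maps. Three questions remain open.

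\begin{Question}
Which maps have a representation (\ref{rep}) of a given order $m$? Theorem \ref{prime} and Proposition \ref{calm} give two necessary conditions.
\end{Question}

\begin{Question}
The proof of Theorem \ref{prime} uses symmetry. Can every Lipschitz semialgebraic map on a compact set be represented by nonsymmetric strictly positive definite tensors of one fixed order?
\end{Question}

\begin{Question}
We have not estimated $m$ and $n$ in Theorem \ref{main}. How large must they be when $\phi$ is the solution map of a tensor complementarity problem of given order and dimension with the GUS-property?
\end{Question}

\end{document}
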